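\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ams}{\mathrm{AMS}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A short proof of the AMS regret bound by threshold averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kot{\l}owski's theorem on the optimization of
approximate median significance (AMS): if a real-valued function $f$ is
thresholded at the best value, its regret in squared AMS is at most an
explicit multiple of the square root of its logistic regret. The proof
averages over an interval of thresholds and compares the logistic loss of $f$
with that of one corrected function. It uses no conditional probabilities, no
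formula for an optimal predictor, and neither Pinsker's nor Jensen's
inequality. It also gives the constant in the original statement, which the
original argument misses by a factor of two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This note is about learning a classifier with high approximate median
significance (AMS), the score used in the Higgs Boson Machine Learning
Challenge \citep{AdamBourdarios2014}. A common method is to fit a function $f$
by minimizing the logistic loss, and then to threshold $f$ where the AMS is
largest. \citet{Kotlowski2014} justified this method by bounding the regret of
the resulting classifier in terms of the logistic regret of $f$.

His proof first replaces the squared AMS by a linear lower bound, and we keep
this step. It then conditions on the input, finds the optimal cost-sensitive
prediction and the optimal logistic prediction, computes the two conditional
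regrets, compares them through Pinsker's inequality, and removes the
conditioning through Jensen's inequality. We replace all of these later steps
by one construction. Fix an interval of thresholds, and move $f(x)$ toward the
decision of the optimal classifier by the length of the set of thresholds that
get this decision wrong. By the fundamental theorem of calculus, the resulting
decrease in logistic loss controls the average AMS regret over the interval.
No decrease can exceed the logistic regret of $f$.

The new proof also closes a gap. The last step of the original proof (we refer
to the arXiv version) drops a factor of $2$ from the gradient of the squared
AMS, so that argument yields twice the stated bound. With the stated constant,
its fixed-threshold lemma is in fact false. The theorem, in which the
threshold is tuned, is nevertheless true as stated, and this is what we prove.

\paragraph{Related work.}
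The closest arguments we know are those of \citet{Kotlowski2014} and of
\citet{KotlowskiDembczynski2015}, who treat linear-fractional metrics and
strongly proper composite losses. Both use a single threshold and conditional
regrets in the manner of \citet{Bartlett2006}, and for the logistic loss they
reach the same cost-sensitive bound. \citet{Ramaswamy2015} give a plug-in
regret bound for a class of metrics containing AMS, again by linearizing the
metric and passing through conditional probabilities. The linear lower bound
itself also follows from the variational formula of \citet{Mackey2014}.

Our two devices have precedents. Proper losses can be written as integrals
over thresholds \citep{Schervish1989,ReidWilliamson2009}, and
\citet{Flores2025} study such integrals over bounded intervals. Averaging over
thresholds amounts to adding noise to the prediction, which
\citet{Hartline2025} and \citet{Gopalan2026} use to obtain decision guarantees
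from smooth calibration. Bounding a correlation with the label by the loss
saved in an additive update is standard in boosting and calibration; see
\citet{Blasiok2023} for the logistic case. Our contribution is the particular
update, which joins the two devices in one pointwise inequality. The proof
does not rely on any of these results.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} derives
the theorem from an averaging lemma, whose proof is in
Section~\ref{sec:proof}. Section~\ref{sec:generalization} treats other metrics
and losses.

\section{Problem Setting}
\label{sec:setting}

\paragraph{Binary classifier.}
Let $(x,y)$ be a random pair in $X\times\{-1,1\}$, and write
$\bar y=(1+y)/2\in\{0,1\}$. All functions on $X$ are assumed measurable. For a
classifier $h\colon X\to\{-1,1\}$, put
\[
 s(h)=\Pr(h(x)=1,\,y=1),\qquad b(h)=\Pr(h(x)=1,\,y=-1).
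\]

\paragraph{AMS and regret.}
The AMS of $h$ is the nonnegative square root of
\[
 \ams^2(h)=2\Big((s+b)\log\Big(1+\frac sb\Big)-s\Big),
 \qquad s=s(h),\quad b=b(h).
\]
For $b=0$ this is read as $0$ if $s=0$ and as $+\infty$ otherwise. Let $h^*$
maximize the AMS over all classifiers, and set
\[
 R_{\ams}(h)=\ams^2(h^*)-\ams^2(h),\qquad \rho=\frac{s(h^*)}{b(h^*)}.
\]
As the original statement requires, $h^*$ is assumed to exist and to have
$b(h^*)>0$. If $\rho=0$, every classifier has zero regret, so we take
$\rho>0$.

\paragraph{Logistic loss and logistic regret.}
Let $\ell_{\log}(y,t)=\log(1+e^{-yt})$. For $f\colon X\to\mathbb R$, put
\[
 L_{\log}(f)=\E[\ell_{\log}(y,f(x))],\qquad
 R_{\log}(f)=L_{\log}(f)-\inf_{g\colon X\to\mathbb R}L_{\log}(g).
\]
The sigmoid $\sigma(t)=1/(1+e^{-t})$ maps $\mathbb R$ onto $(0,1)$, and
\begin{equation}
\label{eq:derivative}
 \frac{\partial}{\partial t}\ell_{\log}(y,t)=\sigma(t)-\bar y,
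 \qquad 0<\sigma'=\sigma(1-\sigma)\le\frac14 .
\end{equation}

\section{Main Result}
\label{sec:main}

Write $h_{f,\theta}(x)=\sgn(f(x)-\theta)$, with $\sgn(0)=1$. We bound the
regret of these classifiers on average over $\theta$.

\begin{lemma}
\label{lemma:main}
There is $\theta^*\in\mathbb R$ such that, for all $f\colon X\to\mathbb R$ and
all $a>0$,
\[
 \frac1{2a}\int_{\theta^*-a}^{\theta^*+a}R_{\ams}(h_{f,\theta})\,d\theta
 \;\le\;\rho\left(\frac{R_{\log}(f)}{a}+\frac a8\right).
\]
\end{lemma}

The lemma is proved in Section~\ref{sec:proof}. It gives the main theorem of
\citet{Kotlowski2014} at once.

\begin{theorem}
\label{thm:main}
For any $f\colon X\to\mathbb R$ and any
$\hat\theta\in\argmax_\theta\ams(h_{f,\theta})$,
\[
 R_{\ams}(h_{f,\hat\theta})\le
 \frac{s(h^*)}{b(h^*)}\sqrt{\frac12R_{\log}(f)} .
\]
\end{theorem}

\begin{proof}
The left side is $\min_\theta R_{\ams}(h_{f,\theta})$, and a minimum is at
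most an average. Take $a=\sqrt{8R_{\log}(f)}$ in Lemma~\ref{lemma:main}, or
let $a\to0$ if $R_{\log}(f)=0$. The case $R_{\log}(f)=\infty$ is trivial.
\end{proof}

If no best threshold exists, the same argument bounds
$\inf_\theta R_{\ams}(h_{f,\theta})$.

\paragraph{Why one threshold is not enough.}
The following example is not needed for the proof. Lemma~1 of
\citet{Kotlowski2014} asserts the bound of Theorem~\ref{thm:main} for a single
threshold that does not depend on $f$. Its proof gives the constant
$\partial_s\ams^2-\partial_b\ams^2$, evaluated at $h^*$, and this equals
$2\rho$ rather than $\rho$. To see that $\rho$ is impossible there, take
$X=\{x_1,x_2\}$ with
\[
 \Pr(x_1,1)=0.6,\qquad \Pr(x_1,-1)=0.2,\qquad \Pr(x_2,1)=\Pr(x_2,-1)=0.1 .
\]
Selecting $\emptyset$, $\{x_2\}$, $X$ and $\{x_1\}$ gives squared AMS $0$,
$0.077$, $1.008$ and $1.018$, to three decimals. Thus $h^*$ selects $\{x_1\}$
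and $\rho=3$. The function with values $(\log3,0)$ has zero logistic regret,
so the single threshold would have to lie in $(0,\log 3]$. At any such
threshold, the function $f$ with values $(0,\log3)$ selects $\{x_2\}$ and has
AMS regret $2.8\log2-1>0.94$. However, $R_{\log}(f)=0.5\log3-0.6\log2$, so
$\rho\sqrt{R_{\log}(f)/2}<0.78$.

\section{Proof of Lemma~\ref{lemma:main}}
\label{sec:proof}

Let $c=1-\log(1+\rho)/\rho\in(0,1)$, define $\theta^*$ by
$\sigma(\theta^*)=c$, and put $I=[\theta^*-a,\theta^*+a]$. We may assume
$L_{\log}(f)<\infty$.

\paragraph{Bounding AMS regret by a linear expression.}
Apply $\log z\ge1-1/z$ to $z=(1+s/b)/(1+\rho)$, where $s=s(h)$ and $b=b(h)$.
This gives
\[
 \ams^2(h)\ge2\big((s+b)\log(1+\rho)-\rho b\big)
 =2\rho\big(s-c(s+b)\big)
 =\rho\,\E\big[(\bar y-c)(1+h(x))\big].
\]
The inequality is trivial if $b=0$. It is an equality for $h=h^*$, since then
$z=1$. Subtracting, we get
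\begin{equation}
\label{eq:linear}
 R_{\ams}(h)\le\rho\,\E\big[(\bar y-c)(h^*(x)-h(x))\big].
\end{equation}

\paragraph{Correcting the function.}
Define
\[
 g(x)=f(x)+\frac12\int_I\big(h^*(x)-h_{f,\theta}(x)\big)\,d\theta .
\]
For every pair $(x,y)$, writing $f=f(x)$ and $g=g(x)$, we have
\begin{equation}
\label{eq:pointwise}
 (\bar y-c)(g-f)+\ell_{\log}(y,g)-\ell_{\log}(y,f)
 =\int_f^g(\sigma(t)-c)\,dt\le\frac{a^2}8 .
\end{equation}
The equality is the integral of \eqref{eq:derivative}. For the inequality,
suppose $g\ne f$, and note that $\sigma(t)-c$ has the sign of $t-\theta^*$.
\begin{itemize}
\item If $h^*(x)=1$, then $g-f$ is the length of $I\cap(f,\infty)$. Hence
$f<g\le\theta^*+a$, and the integral is at most
$\int_{\theta^*}^{\theta^*+a}(\sigma(t)-c)\,dt$.
\item If $h^*(x)=-1$, then $f-g$ is the length of $I\cap(-\infty,f]$. Hence
$\theta^*-a\le g<f$, and the integral is at most
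$\int_{\theta^*-a}^{\theta^*}(c-\sigma(t))\,dt$.
\end{itemize}
Both bounds are at most $a^2/8$, because $|\sigma(t)-c|\le|t-\theta^*|/4$.

\paragraph{Finishing the proof.}
Average \eqref{eq:linear} over $h=h_{f,\theta}$, $\theta\in I$. The integrand
is bounded, so the average passes inside the expectation, and
\eqref{eq:pointwise} gives
\begin{align*}
 \frac1{2a}\int_IR_{\ams}(h_{f,\theta})\,d\theta
 &\le\frac\rho a\,\E\big[(\bar y-c)(g(x)-f(x))\big]\\
 &\le\frac\rho a\Big(L_{\log}(f)-L_{\log}(g)+\frac{a^2}8\Big).
\end{align*}
Finally, $L_{\log}(f)-L_{\log}(g)\le R_{\log}(f)$ by the definition of regret.
\qed

\section{Generalization beyond AMS and logistic loss}
\label{sec:generalization}

The metric entered the proof only through \eqref{eq:linear}. Let $\Psi(s,b)$
be any convex metric whose gradient at an optimal classifier is
$(C(1-c),-Cc)$, with $C>0$ and $c\in(0,1)$. Since $\Psi$ lies above its
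tangent plane, its regret $R_\Psi$ satisfies \eqref{eq:linear} with $C/2$ in
place of $\rho$.

The loss entered only through its derivative. Let $\ell\ge0$ satisfy
$\partial_t\ell(y,t)=\mu(t)-\bar y$, where $\mu$ is nondecreasing, is
$K$-Lipschitz, and takes the value $c$. Then \eqref{eq:pointwise} holds with
$\mu$ in place of $\sigma$ and $Ka^2/2$ in place of $a^2/8$. With $R_\ell$
denoting the regret for $\ell$, we obtain
\[
 \inf_\theta R_\Psi(h_{f,\theta})
 \le\inf_{a>0}\frac C{2a}\Big(R_\ell(f)+\frac{Ka^2}2\Big)
 =C\sqrt{\frac K2R_\ell(f)} .
\]
Theorem~\ref{thm:main} is the case $C=2\rho$, $K=1/4$. The squared error loss
$\ell(y,t)=(y-t)^2/4$ is covered with $\mu(t)=(1+t)/2$ and $K=1/2$.

\end{document}
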